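# Privately Averaging Unlabeled Gaussian Mixtures: A Threshold at $\sqrt2$

Claude

*Autonomous unpublished manuscript*

Suppose that $t$ estimates of a mixture of $k$ Gaussians in $\mathbb R^d$ are each within parameter distance $\gamma$ of the truth, and that each lists its components in an arbitrary order. We ask how large $t$ must be for an $(\varepsilon,\delta)$-differentially private algorithm to combine them into one mixture within distance $\lambda\gamma$ of the truth. We assume neither boundedness nor separation. When $d\ge\mathrm{poly}(k)$, the answer is $\widetilde\Theta(k^{3/2}d/\varepsilon)$ for every fixed $\lambda\in(1,\sqrt2)$ and $\widetilde\Theta(k^{1/2}d/\varepsilon)$ for every fixed $\lambda>\sqrt2$. With consistently labeled components, the smaller bound holds for every $\lambda>1$. We also achieve constant $\lambda$ in time polynomial in both $k$ and $d$. This gives an efficient private to non-private reduction for Gaussian mixtures that loses only a constant factor in accuracy.

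## 1 Introduction

A standard way to privatize an estimator is to run it on $t$ disjoint parts of the data and privately aggregate the results [NRS07]. If the results are vectors, one can average them. The average is as accurate as the individual results and $t$ times less sensitive, so little accuracy is lost when $t$ is large.

Estimates of a Gaussian Mixture Model (GMM) are unordered lists of components, and when components are close together there may be no canonical way to align the lists. Arbas, Ashtiani & Liaw [AAL23] remark that averaging therefore seems impossible. Their reduction from private to non-private learning instead selects one estimate and masks it with noise. This multiplies the error by $\widetilde O(\sqrt k\,d^{3/2}/\varepsilon)$, a factor that we call the *loss*.

The loss is expensive. Learning the parameters to accuracy $\alpha$ can take $\alpha^{-\Omega(k)}$ samples [MV10; HP15], so the loss can enter the sample complexity with an exponent of order $k$.

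> Can unlabeled mixtures be averaged privately? How many more estimates does it take when the labels are missing?

The answer depends sharply on the loss allowed. Formal statements are in Corollary 2.2 and Theorems 4.3 and 5.2.

**Theorem 1.1 (The Cost of Missing Labels, Informal).** *Let $d\ge\mathrm{poly}(k)$ and let $\delta$ be sufficiently small. The number of estimates needed for private aggregation with a fixed loss $\lambda$ is as follows.*

| | $1<\lambda<\sqrt2$ | $\lambda>\sqrt2$ |
|---|---|---|
| Labeled components | $\widetilde\Theta(k^{1/2}d/\varepsilon)$ | $\widetilde\Theta(k^{1/2}d/\varepsilon)$ |
| Unlabeled components | $\widetilde\Theta(k^{3/2}d/\varepsilon)$ | $\widetilde\Theta(k^{1/2}d/\varepsilon)$ |

The upper bounds give new reductions; see Theorem 6.1.

**Theorem 1.2 (Private to Non-private Reduction, Informal).** *Privately learning the parameters of a GMM to accuracy $\alpha$ reduces in polynomial time to $\widetilde O((k+d\sqrt k)/\varepsilon)$ calls to a non-private learner with accuracy $\Omega(\alpha)$. If the reduction may take more time, then $\widetilde O(d\,\mathrm{poly}(k/\eta)/\varepsilon)$ calls with accuracy $\alpha/(1+\eta)$ suffice.*

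Three limits on these results should be noted. The lower bounds concern aggregation of estimates, not arbitrary private learners. The constant $\sqrt2$ refers to the parameter distance in which [AAL23] aggregate. The algorithm with loss near $1$ or $\sqrt2$ is polynomial-time only when $k$, the loss and the failure probability are fixed.

### 1.1 Related Work

**Private Aggregation.** Ashtiani & Liaw [AL22] and Tsfadia et al. [TCKMS22] privately average points in convex spaces by discounting inputs with few neighbours. Section 2 is a direct application of their method. Cohen et al. [CKMST21] and [TCKMS22] aggregate unordered tuples whose entries are well separated, in which case the alignment is unambiguous. Without separation, the best efficient result for GMMs that we know is that of [AAL23], which uses $O(\log(1/\delta)/\varepsilon)$ estimates and has the loss above. Ghazi, Kumar & Manurangsi [GKM20] obtain tight approximation ratios for Euclidean clustering by solving a randomly projected problem and lifting the solution. We follow that outline with a different lifting step.

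**Density Estimation for GMMs.** Afzali, Ashtiani & Liaw [AAL24] construct locally small covers for mixtures under a componentwise distance. Private selection from such a cover gives constant loss with $\widetilde O(kd^2/\varepsilon)$ estimates, but not in time polynomial in $d$. That work, its improvement [AMN24], and the recent result that learnable distribution classes are privately learnable [AAB+26] concern densities rather than parameters.

**Lower Bounds.** We use the tracing method of [BUV14; DSSUV15]. The bound $\widetilde\Omega(k^{1/2}d/\varepsilon)$ is essentially the known bound for private averaging in dimension $kd^2$ [PTU24], and we prove it only for completeness. The additional factor of $k$ below $\sqrt2$ is new.

### 1.2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The letters $c,C$ denote positive universal constants. The parameters $\varepsilon,\delta,\beta,\eta$ lie in $(0,1/2]$, and $\widetilde O$ hides factors polylogarithmic in $kd/(\varepsilon\delta\beta\eta)$. Running times count expected real arithmetic operations.

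A *component* is a triple $F=(w,\mu,\Sigma)$ with $\Sigma\succ0$. A *mixture* is a $k$-tuple of components whose weights form a probability vector. The *chart* at $F_0=(w_0,\mu_0,\Sigma_0)$ is the affine map
$$\phi_{F_0}(w,\mu,\Sigma)=\big(w-w_0,\ \Sigma_0^{-1/2}(\mu-\mu_0),\ \Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\big).$$
Its values have three *parts*, and $\|\cdot\|$ denotes the largest of their norms. Define
$$\mathrm{dist}(F,F')=\max\{\|\phi_F(F')\|,\|\phi_{F'}(F)\|\},\qquad \mathrm{dist}^k(Y,Y')=\min_\pi\max_{j\in[k]}\mathrm{dist}(Y_j,Y'_{\pi(j)}),$$
where $\pi$ ranges over permutations. These are $\mathrm{dist}_{\rm Comp}$ and $\mathrm{dist}_{\rm Param}$ in [AAL23].

**Fact 1.3.** *Let $\phi$ be a chart, and suppose the covariance part of $\phi(F)$ has norm at most $\rho<1$. Then $\|\phi(F)-\phi(F')\|\le(1+\rho)\,\mathrm{dist}(F,F')$ for every $F'$. If $F'$ satisfies the same hypothesis, then $\mathrm{dist}(F,F')\le\|\phi(F)-\phi(F')\|/(1-\rho)$.*

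*Proof.* By affine invariance, we may assume the chart is at the standard Gaussian. Both claims then follow from $(1-\rho)I\preceq\Sigma\preceq(1+\rho)I$. □

By induction, if a chain of components from $F_0$ to $F$ has total length $s\le1/4$, then $\|\phi_{F_0}(F)\|\le2s$ and $\mathrm{dist}(F_0,F)\le4s$. We use this in place of the triangle inequality.

### 1.3 Differential Privacy Basics

Two distributions are $(\varepsilon,\delta)$-*indistinguishable* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if replacing one input always gives indistinguishable output distributions [DR14]. The standard mechanisms we use are listed in Appendix A.

**Definition 1.4 (Aggregator).** An *aggregator* is an $(\varepsilon,\delta)$-DP algorithm whose inputs are mixtures $Y_1,\dots,Y_t$ and whose output is a mixture. It has *loss $\lambda$ at scale $\gamma$, with failure probability $\beta$*, if the following holds for every mixture $Y^*$. Whenever $\mathrm{dist}^k(Y_i,Y^*)\le\gamma$ for all $i$, the output $\widehat Y$ satisfies $\mathrm{dist}^k(\widehat Y,Y^*)\le\lambda\gamma$ with probability at least $1-\beta$.

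In the *labeled* problem, each $Y_i$ is close to $Y^*$ under the identity permutation. In utility proofs we write $Y^*=(F_1^*,\dots,F_k^*)$ and fix an optimal matching of each input with $Y^*$.

### 1.4 Techniques

We first hash components to short bit strings, which gives a small finite metric space. There we average the inputs as measures, an operation that needs no labels, and round the average back to $k$ points. This produces labels that are good enough for constant loss. It also provides public charts.

The inputs may be consistent with several values of $Y^*$ that induce different labelings. To reduce the loss, we therefore avoid committing to a labeling. We project to $\widetilde O(\mathrm{poly}(k))$ dimensions and draw one tuple from a private synthetic version of the projected inputs. We lift it back using a linear filter, which keeps the directions that occur in at least a $q$ fraction of the inputs. The lift needs about $d\sqrt k/(\varepsilon q)$ inputs.

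For constant $q$, the errors in the kept and the discarded directions are each about $\gamma$ at most, and together they give $\sqrt2\gamma$. For $q\approx1/k$, the discarded directions are harmless for all $k$ components at once.

The lower bound shows that such rare directions really must be kept. We build $\Theta(k)$ types of input, each carrying $\Theta(k)$ secret directions. Any output with loss below $\sqrt2$ must correlate with almost all the secrets of some type, although only an $O(1/k)$ fraction of the inputs have that type.

## 2 Averaging a Single Gaussian Component

For one component, stable weighted averaging [AL22; TCKMS22] has almost no loss. The proof is in Appendix B.

**Lemma 2.1.** *Let $\rho\le c\eta$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm on $t=\widetilde O(d/(\varepsilon\eta))$ components with the following guarantee. If all inputs are within $\rho$ of $F^*$, then with probability $1-\beta$ the output is within $\eta\rho$ of their average and within $(1+\eta)\rho$ of $F^*$.*

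**Corollary 2.2.** *For $\gamma\le c\eta$, the labeled problem can be solved in polynomial time with loss $1+\eta$ and $t=\widetilde O(d\sqrt k/(\varepsilon\eta))$.*

*Proof.* Apply Lemma 2.1 with $\eta/2$ to each label, using advanced composition. Then replace the weights by a nearest probability vector in $\ell_\infty$. The average input weights form a probability vector, so this moves each weight by at most $\eta\gamma/2$. □

## 3 Labeling Mixtures in Polynomial Time

We first treat tuples in a finite metric space, with the distance between tuples defined as for $\mathrm{dist}^k$. The rounding step resembles classical arguments for bottleneck tours and capacitated $k$-center [HS86; KS00].

**Lemma 3.1.** *For any metric space with $N$ points, there is an $(\varepsilon,\delta)$-DP algorithm on $t=\widetilde O(k\log(2N)/\varepsilon)$ unordered $k$-tuples, running in time $\mathrm{poly}(N,t)$, with the following guarantee. If all inputs are within distance $1$ of a tuple $Y^*$, then the output is within distance $78$ of $Y^*$ with probability $1-\beta$.*

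Total variation distance is an $L_1$ metric, so unbounded Gaussians can be hashed into a small Hamming cube by a parity sketch in the style of [KOR00]. Combining this sketch with Lemma 3.1 and Corollary 2.2 gives the next theorem. Both proofs are in Appendix C.

**Theorem 3.2.** *For $\gamma\le c$, there is an aggregator with loss $O(1)$ at scale $\gamma$ and failure probability $\beta$ that uses $t=\widetilde O((k+d\sqrt k)/\varepsilon)$ inputs. It runs in time $\mathrm{poly}(t,1/\gamma,1/\beta)$.*

## 4 Aggregating with Loss Near $1$ or $\sqrt2$

Call the components returned by Theorem 3.2 *anchors*, and order $Y^*$ to match them. We need charts such that a true component is relevant to only $O(1)$ of them on average. The usual ball-growing argument [Awe85] provides these; see Appendix D. Let $R=C\log(2k)$ for a large enough $C$. Throughout this section, chart coordinates are divided by $\gamma$.

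**Lemma 4.1.** *Let $\gamma\le c\eta/R$. From the anchors alone, one can compute at most $k$ charts indexed by $a$, sets $N_a\subseteq[k]$ with $\sum_a|N_a|\le2k$, and a rule assigning components to charts. If the inputs are within $\gamma$ of $Y^*$ and the anchors are accurate, then:*

1. *An input component matched with $F_l^*$ is assigned to a chart $a$ with $l\in N_a$.*
2. *If $l\in N_a$, then in chart $a$ the component $F_l^*$ and all input components matched with it have norm at most $R$. Each of the latter is within $1+\eta$ of $F_l^*$.*

The next lemma describes the filter. Its two parts correspond to the two sides of the threshold.

**Lemma 4.2.** *Let $V_1,\dots,V_t$ be finite lists of vectors in $\mathbb R^p$ of norm at most $2R$, and let $q>0$. Define*
$$S_i=\sum_{v\in V_i}vv^\top,\qquad P_i=S_i(I+S_i)^{-1},\qquad P=\frac1t\sum_iP_i,\qquad A=P(P+qI)^{-1}.$$
*Let $|s|\le2R$ and $u=(I-A)s$. For every $z\in\mathbb R^p$, the following hold.*

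1. *If $f=\frac1t\sum_iv_i$ with $v_i\in V_i$, then $|Az-s|\le\sqrt{|z-s|^2+|f-s|^2}+2R\sqrt q$.*
2. *We have $|Az-s|^2\le|z-s|^2+2\langle z,u\rangle$. Moreover, at most a $5qR^4/\eta^2$ fraction of the lists contain a vector $v$ with $\langle v,u\rangle>\eta$.*

*Proof.* For $v\in V_i$ we have $S_i\succeq vv^\top$. Inversion reverses the semidefinite order, so
$$P_i\succeq I-(I+vv^\top)^{-1}=\frac{vv^\top}{1+|v|^2}\succeq\frac{vv^\top}{5R^2}.\tag{1}$$
Also $0\preceq A\preceq I$, and
$$(I-A)P(I-A)=q^2P(P+qI)^{-2}\preceq(q/4)I.\tag{2}$$

For part 1, convexity and (1) give $ff^\top\preceq5R^2P$. Hence $|(I-A)f|^2\le5R^2q/4$ by (2). Now write
$$Az-s=A(z-s)+(I-A)(f-s)-(I-A)f.$$
The block matrix $[A\ \ \ I-A]$ has operator norm at most $1$, because $A^2+(I-A)^2\preceq I$. This proves part 1.

For part 2, expand $|Az-s|^2$ and use $|Az|\le|z|$. By (1) and (2),
$$\frac1t\sum_i\max_{v\in V_i}\langle v,u\rangle^2\le5R^2\,u^\top Pu\le5qR^4.$$
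Markov's inequality finishes the proof. □

**Codes and tests.** Set
$$L=1+3R\sqrt k/q,\qquad p=\lceil C(RL/\eta)^4\log(kt/\beta)\rceil.$$
The mean and covariance parts are processed separately and in the same way. For either part, $\Pi$ denotes a Gaussian random projection to $\mathbb R^p$.

The *code* of a component is a pair $(a,z)$. Here $a$ is its assigned chart, and $z$ consists of its weight part and the projections of its other two parts in that chart. Each part of $z$ is rounded to a fixed $(\eta/R)$-net of the ball of radius $2R$, of size at most $(CR^2/\eta)^p$. Let $\mathcal U$ be the set of $k$-tuples of codes. An input that cannot be encoded is mapped to a fixed element of $\mathcal U$.

A *test* is specified by net vectors $s_{a,l}$ (three parts) and $u_{a,l}$ (two parts) for all $a$ and all $l\in N_a$. A tuple of codes passes the test if both of the following hold.

- The weights that it encodes are within $\eta\gamma$ of a probability vector in $\ell_\infty$.
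- Its codes can be matched bijectively with $[k]$ so that, whenever $(a,z)$ is matched with $l$, we have $l\in N_a$, $|z-s_{a,l}|\le1+4\eta$ in all three parts, and $\langle z,u_{a,l}\rangle\le5\eta$ in both projected parts.

Let $\mathcal Q$ be the set of tests. Both $\log|\mathcal U|$ and $\log|\mathcal Q|$ are $\widetilde O(kp)$.

**Lifting maps.** Fix a chart and one of the two projected parts. Consider all components of $Y_i$ that have norm at most $R$ in this chart, whether or not they are assigned to it. Let $X_i$ be the matrix whose columns are their coordinates in the chosen part. Define $S_i,P_i,P,A$ as in Lemma 4.2 from the columns of $\Pi X_i$, and put
$$T_i=X_i(\Pi X_i)^\top(I+S_i)^{-1}.$$
Then $\Pi T_i=P_i$.

---
**Algorithm 1** Project, Sample and Lift

**Input:** Mixtures $Y_1,\dots,Y_t$ and a parameter $q\in(0,1)$.

1. Compute anchors using Theorem 3.2 and charts using Lemma 4.1.
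2. Draw the projections and encode the inputs.
3. Use Fact A.2 to privately compute a distribution on $\mathcal U$ that approximates the inputs on all tests. Draw one tuple from it.
4. For each code $(a,z)$ in this tuple and each projected part, use the Gaussian mechanism to release $g\approx(P+qI)^{-1}z$, with $P$ taken from chart $a$.
5. For each such $g$, use the Gaussian mechanism to release $x\approx\frac1t\sum_i\mathrm{clip}(T_ig)$, where clip projects onto the ball of radius $4R/q$.
6. For each code, invert chart $a$ at its weight part and its two vectors $x$. Replace the weights by a nearest probability vector in $\ell_\infty$ and return the result. If a covariance is not positive definite, return a fixed mixture instead.
---

**Theorem 4.3.** *Let $\gamma\le c\eta/\log(2k)$. At scale $\gamma$ and with failure probability $\beta$, there are aggregators with*

1. *loss $\sqrt2+\eta$ and $t=\widetilde O\Big(\dfrac{k^{1/2}d}{\varepsilon\eta^3}+\dfrac{\mathrm{poly}(k/\eta\beta)}{\varepsilon}\Big)$;*
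2. *loss $1+\eta$ and $t=\widetilde O\Big(\dfrac{k^{3/2}d}{\varepsilon\eta^3\beta}+\dfrac{\mathrm{poly}(k/\eta\beta)}{\varepsilon}\Big)$.*

*For fixed $k,\eta,\beta$, both run in time $\mathrm{poly}(t,1/\gamma)$.*

*Proof.* Run Algorithm 1 with $q=\eta^2/R^2$ in case 1 and $q=\beta\eta^2/(20kR^4)$ in case 2. It suffices to prove the theorem with $O(\eta)$ and $O(\beta)$ in place of $\eta$ and $\beta$. The time bound follows from the sizes of $\mathcal U$ and $\mathcal Q$.

**Privacy.** Divide the privacy budget equally among Lines 1, 3, 4 and 5. Given the charts and projections, each input is encoded separately, so Line 3 is private. On every input we have $0\preceq P_i\preceq I$. Replacing one input therefore changes $P$ by at most $1/t$ in operator norm. Each vector in Line 4 thus has sensitivity at most $2R/(q^2t)$. Each vector in Line 5 has sensitivity at most $8R/(qt)$ because of the clipping. Calibrate the noise to these bounds and apply composition.

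**Utility.** Lines 4 and 5 each release $2k$ vectors, of dimension $p$ and at most $d^2$ respectively. Take
$$t=\widetilde O\Big(\frac{d\sqrt k}{\varepsilon q\eta}+\frac{\sqrt{kp}}{\varepsilon q^2\eta}+\frac{k^2p^2}{\varepsilon\beta^3}\Big),$$
which is within the stated bounds. With probability $1-O(\beta)$, the anchors are accurate, Line 3 preserves the acceptance rate of every test to within $\beta$, and every noise vector has norm at most $\eta$.

Fix a chart $a$ and a projected part. For $l\in N_a$, let $y_l^*$ be the coordinate of $F_l^*$. By Fact A.4, we may assume that $\Pi$ preserves all inner products among the $y_l^*$ and the columns of the $X_i$ to within $\eta^2/L^2$. Any linear combination $y$ of these vectors whose coefficients have $\ell_1$ norm at most $L$ then satisfies
$$\big||\Pi y|-|y|\big|\le\eta.\tag{3}$$

Consider the test obtained by rounding the vectors $s=\Pi y_l^*$ and the true weight parts, together with $u=0$ in case 1 and $u=(I-A)s$ in case 2. By Lemma 4.1 and (3), the fixed matching of every input meets the distance conditions. Rounding changes inner products by at most $4\eta$.

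In case 1, all inputs therefore pass. In case 2, apply Lemma 4.2(2) to the at most $4k$ choices of $a$, $l$ and part. All but a $20kqR^4/\eta^2=\beta$ fraction of the inputs pass.

The sampled tuple hence passes with probability at least $1-2\beta$. Assume that it does, and let its code $(a,z)$ be matched with $l$. For the unrounded vectors,
$$|z-s|\le1+5\eta,\qquad\langle z,u\rangle\le7\eta.$$
In case 2, Lemma 4.2(2) gives $|Az-s|\le1+O(\eta)$. In case 1, let $f$ be the average projection of the input components matched with $F_l^*$. Then $|f-s|\le1+2\eta$, and Lemma 4.2(1) gives $|Az-s|\le\sqrt2+O(\eta)$.

It remains to transfer these bounds to $x$. The matrix $(\Pi X_i)^\top(I+S_i)^{-1}$ has operator norm at most $1$ and at most $k$ rows. Also $|g|\le3R/q$. Thus $T_ig$ is a combination of columns of $X_i$ whose coefficients have $\ell_1$ norm at most $L-1$. By (3), $|T_ig|\le|P_ig|+\eta\le4R/q$, so no clipping occurs. Applying (3) once more,
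$$|x-y_l^*|\le\Big|\frac1t\sum_iT_ig-y_l^*\Big|+\eta\le|Pg-s|+2\eta\le|Az-s|+3\eta.$$
The weight part has error $1+O(\eta)$, also after the correction in Line 6. Finally, Fact 1.3 converts chart distances into $\mathrm{dist}$ at the cost of a factor $1+O(R\gamma)=1+O(\eta)$. □

## 5 Lower Bounds

We use a high-probability form of Gaussian tracing, proved in Appendix E.

**Lemma 5.1.** *Let $v,\xi_1,\dots,\xi_b$ be independent standard Gaussian vectors, and let $0<\sigma\le1$. Let $z$ be a $(1,\delta)$-DP function of $(v+\sigma\xi_i)_{i\le b}$ with $|z|\le1$. For every $\theta>0$,*
$$\mathbb P\big[\langle z,v\rangle>3b\theta/\sigma\big]\le b\,(\delta+4e^{-\theta^2/2}).$$

**Theorem 5.2.** *For each $\lambda\ge1$ there is $c_\lambda>0$ such that the following holds. Let $d\ge\max\{k,1/c_\lambda\}$, $\gamma\le c_\lambda$ and $\delta\le c_\lambda\varepsilon/(k^{3/2}d)$. An aggregator with loss $\lambda$ at scale $\gamma$ and failure probability $1/3$ requires*

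1. *$t\ge c_\lambda k^{1/2}d/(\varepsilon\sqrt{\log d})$ inputs, even in the labeled problem;*
2. *$t\ge c_\lambda k^{3/2}d/(\varepsilon\sqrt{\log d})$ inputs if $\lambda<\sqrt2$.*

Appendix E proves part 1 and two routine reductions. By these reductions, we may assume that $\varepsilon=\gamma=1$. We may also treat components as pairs $(x,v)$, consisting of a vector and a symmetric matrix, with norm $\max\{|x|,|v|\}$.

*Proof of part 2.* We may assume that $k$ is large in terms of $\lambda$, since otherwise part 1 suffices. Set
$$\kappa=\frac{\sqrt2-\lambda}8,\qquad\rho=1-3\kappa,\qquad p_0=\tfrac12e^{-32/\kappa^3},\qquad r=\lceil3/p_0\rceil.$$
Let $n$ be the largest integer such that $r(n+1+M)\le k$, where $M=\lceil4n/\kappa^2\rceil$. Then $n=\Theta_\lambda(k)$.

Suppose the bound fails. Since an aggregator can ignore surplus inputs, we may take $t=nb$ with $b\le c'\sqrt n\,d/\sqrt{\log d}$. The constant $c'$ can be made as small as we wish in terms of $\lambda$. Divide the inputs into $n$ *types* with $b$ inputs each.

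**The construction.** Each tuple consists of $r$ independent copies of a gadget, translated far apart in the first coordinate. It is padded to size $k$ with fixed distant points. We describe one copy.

Choose orthogonal vectors $h_0,\dots,h_n\in\mathbb R^d$ with $|h_0|^2=1/3$ and $|h_j|^2=2/3$ for $j\ge1$. Put $g_j=h_0+h_j$, which is a unit vector. Let $e_1,\dots,e_M$ be diagonal matrix units. Let $H$ be the space of symmetric matrices with zero diagonal, which has dimension $D=\binom d2$.

For each type $\tau$, input $i$ and index $j\in[n]$, independently draw $v_{\tau j}\sim\mathcal N(0,\rho^2I/D)$ and $\xi_{ij}\sim\mathcal N(0,I/D)$ in $H$. Also draw independent uniform indices $j(\tau)\in[n]$ and a uniform injection $\tau\mapsto a(\tau)\in[M]$. The table defines the inputs and two candidate truths, $Y^0$ and $Y^1$.

| Point | Input $i$, of type $\tau$ | $Y^0$ | $Y^1$ |
|---|---|---|---|
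| Gate $j\in[n]$ | $(2g_j,\ v_{\tau j}+\kappa\xi_{ij})$ | $(3g_j,0)$ | $(3h_0+h_j,0)$ |
| Spare | $(4h_0,0)$ | $((4+\sqrt3)h_0,0)$ | $(0,0)$ |
| Leaf $a=a(\tau')$ | $(0,\rho e_a)$ | $(0,\rho e_a)$ | $(g_{j(\tau')},\ \rho e_a+v_{\tau'j(\tau')})$ |
| Other leaf $a\in[M]$ | $(0,\rho e_a)$ | $(0,\rho e_a)$ | $(0,\rho e_a)$ |

Let $G$ be the event that, in every copy:

- $\big||v_{\tau j}|-\rho\big|\le\kappa$ and $|\xi_{ij}|\le2$ for all indices;
- for each $j$, the $D\times n$ matrix with columns $(v_{\tau j})_\tau$ has operator norm at most $2$.

Gaussian concentration gives $\mathbb P[G]\ge0.99$.

**Both truths are valid on $G$.** Matching along the rows of the table shows that every input is within $1$ of $Y^0$. To match an input of type $\tau$ with $Y^1$, make three exceptions:

- its gate $j(\tau)$ goes to leaf $a(\tau)$ of $Y^1$;
- its leaf $a(\tau)$ goes to the spare of $Y^1$;
- its spare goes to gate $j(\tau)$ of $Y^1$.

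All matched distances are at most $1$, since $|h_0\pm h_j|=1$, $|v_{\tau j}|\le1-2\kappa$ and $\rho+2\kappa\le1$. With probability at least $0.99/3$, therefore, $G$ holds and the output is within $\lambda$ of both $Y^0$ and $Y^1$.

**Closeness to both truths forces a correlation.** Suppose this event occurs, and fix a copy. Consider the $n+1$ output points matched with the gates and the spare of $Y^0$. Let $z_j$ be the second coordinate of the point matched with gate $j$, so that $|z_j|\le\sqrt2$.

Since $Y^1$ has only $n$ gates in this copy, one of these $n+1$ points is matched with its spare or one of its leaves. Those have first coordinate $0$ or some $g_{j'}$. Each of the distances
$$|3g_j|,\qquad|(4+\sqrt3)h_0|,\qquad|(4+\sqrt3)h_0-g_{j'}|,\qquad|3g_j-g_{j'}|\quad(j\ne j')$$
is at least $\sqrt8>2\lambda$. The only remaining possibility is that, for some $\tau$, the point matched with gate $j(\tau)$ of $Y^0$ is matched with leaf $a(\tau)$ of $Y^1$.

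Put $y=\rho e_{a(\tau)}+v_{\tau j(\tau)}$. Then $|y|\ge\sqrt2(1-4\kappa)\ge\lambda+2\kappa$, and so $\langle z_{j(\tau)},y\rangle\ge|y|(|y|-\lambda)\ge2\kappa$. Hence in every copy some $\tau$ satisfies
$$\langle z_{j(\tau)},v_{\tau j(\tau)}\rangle\ge\kappa\qquad\text{or}\qquad\langle z_{j(\tau)},e_{a(\tau)}\rangle\ge\kappa.\tag{4}$$

**Privacy limits the correlation with each type.** The tuple $Y^0$ is fixed, so the $z_j$ are obtained from the output by post-processing. Set them to zero if the output is not within $\lambda$ of $Y^0$.

For each copy and type, condition on the variables of the other copies and types. Apply Lemma 5.1 in $H^n$ to $(z_j)_j/\sqrt{2n}$, with $\sigma=\kappa/\rho$ and $\theta=C\sqrt{\log d}$. Except with total probability $rt(\delta+4e^{-\theta^2/2})\le0.1$, every copy and type satisfy
$$\sum_j\langle z_j,v_{\tau j}\rangle\le\frac{5b\theta}{\kappa}\sqrt{\frac nD}<\frac{\kappa n}2.\tag{5}$$

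Let $\varphi_\tau$ be the fraction of indices $j$ with $\langle z_j,v_{\tau j}\rangle\ge\kappa$. On $G$, every term in (5) is at least $-\sqrt2$. Thus (5) implies $\varphi_\tau\le1-\kappa/4$. The operator norm bound in $G$ shows that each $j$ is counted for at most $8/\kappa^2$ types. Hence $\sum_\tau\varphi_\tau\le8/\kappa^2$.

**The contradiction.** Condition on the Gaussian variables and the output, and suppose that $G$ and (5) hold. The indices $j(\tau)$ and $a(\tau)$ do not affect the inputs, so their distribution is unchanged. In a given copy, the first alternative in (4) fails for every $\tau$ with probability
$$\prod_\tau(1-\varphi_\tau)\ge\exp\Big(-\sum_\tau\frac{\varphi_\tau}{1-\varphi_\tau}\Big)\ge e^{-32/\kappa^3}.$$
Each $z_j$ has inner product at least $\kappa$ with at most $2/\kappa^2$ of the $e_a$. Given the $j(\tau)$, the second alternative therefore holds for some $\tau$ with probability at most $2n/(\kappa^2M)\le1/2$.

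So each copy independently violates (4) with probability at least $p_0$. The probability that $G$ holds and the output is close to both truths is at most $0.1+(1-p_0)^r\le0.1+e^{-3}<0.99/3$. This is a contradiction. □

## 6 Privately Learning GMMs

**Theorem 6.1.** *Suppose a non-private algorithm learns a class of GMMs to accuracy $\alpha$ in $\mathrm{dist}^k$, with failure probability $\beta$, from $m(\alpha,\beta)$ samples. Take an aggregator from Theorem 3.2 or 4.3 with $t$ inputs, loss $\lambda$ at scale $\alpha/\lambda$, and failure probability $\beta$. Then the class has an $(\varepsilon,\delta)$-DP learner with accuracy $\alpha$ and failure probability $2\beta$ that uses $t\cdot m(\alpha/\lambda,\beta/t)$ samples.*

*Proof.* Run the non-private learner on $t$ disjoint batches and aggregate the results. Changing one sample changes at most one input to the aggregator. Accuracy follows from a union bound. □

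To illustrate, suppose that $m$ scales as $\alpha^{-\Theta(k)}\log(1/\beta)$ and that $\beta$ is constant. The reduction of [AAL23] multiplies the sample size by at least $(kd/\varepsilon)^{\Omega(k)}$. Theorem 4.3(2) with $\eta=1/(2k)$ multiplies it by only $\widetilde O(d\,\mathrm{poly}(k)/\varepsilon)$, provided $\alpha\le c/(k\log2k)$.

### 6.1 Application

At small distances, $\mathrm{dist}^k$ is within constant factors of the metric $\mathrm{dist}_{\rm GMM}$, which compares matched Gaussians in total variation and matched weights additively ([AAL23], Lemma 6.3). Theorem 3.2 therefore applies to that metric too. The usual median trick reduces a learner's failure probability at a constant cost in accuracy. Let $m_{\rm MV}$ be the sample complexity of the learner of Moitra & Valiant [MV10].

**Corollary 6.2.** *Consider GMMs whose weights and pairwise total variation distances are all at least $\alpha$. They can be learned to accuracy $\alpha$ in $\mathrm{dist}_{\rm GMM}$, under $(\varepsilon,\delta)$-DP and with failure probability $\beta$, from*
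$$\widetilde O\big((k+d\sqrt k)/\varepsilon\big)\cdot m_{\rm MV}(c\alpha,1/4)$$
*samples. For fixed $k$, the running time is polynomial.*

## A Standard Facts

**Fact A.1 ([DR14]).** *An adaptive composition of $k$ mechanisms, each $(c\varepsilon/\sqrt{k\log(2/\delta)},\ \delta/2k)$-DP, is $(\varepsilon,\delta)$-DP. Each of the following can be done under $(\varepsilon,\delta)$-DP with failure probability $\beta$.*

- *Gaussian mechanism: release $k$ vectors in $\mathbb R^p$, each of Euclidean sensitivity $\Delta$, with error $\widetilde O(\Delta\sqrt{kp}/\varepsilon)$ each.*
- *Exponential mechanism: select one of $N$ options with scores of sensitivity $1$, losing $O(\log(N/\beta)/\varepsilon)$ from the best score.*
- *Binary tree mechanism: release all prefix sums of a vector in $\mathbb R^k$ of $\ell_1$ sensitivity $\Delta$, with error $\widetilde O(\Delta/\varepsilon)$ each.*

**Fact A.2 ([HLM12]).** *Let $\mathcal Q$ be a finite family of predicates on a finite set $\mathcal U$. There is an $(\varepsilon,0)$-DP algorithm that takes $t\ge\widetilde O(\log|\mathcal U|\log|\mathcal Q|/(\varepsilon\beta^3))$ elements of $\mathcal U$ and outputs a distribution on $\mathcal U$, in time $\mathrm{poly}(t,|\mathcal U|,|\mathcal Q|)$. With probability $1-\beta$, the probability of every predicate under this distribution is within $\beta$ of its empirical frequency.*

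**Fact A.3 ([AAL23], Theorem 1.8, Fact A.3 and Lemmas A.4, A.6, C.9).** *For components $F,F'$, let $d_1(F,F')$ be $|w-w'|$ plus the total variation distance between their Gaussians.*

1. *If $\mathrm{dist}\le c$, then $d_1\le2\,\mathrm{dist}$. If $d_1<1/600$, then $\mathrm{dist}\le200\,d_1$.*
2. *In any dimension, $\mathcal N(0,I)$ and $\mathcal N(u,V)$ are $(\varepsilon,\delta)$-indistinguishable if $|u|$ and $|V-I|$ are at most $c\varepsilon/\log(2/\delta)$.*

**Fact A.4 (Johnson–Lindenstrauss).** *Fix $N$ vectors of norm at most $R$, and let $0<\zeta\le R^2$. Let $\Pi$ have $p\ge CR^4\zeta^{-2}\log(N/\beta)$ rows and independent $\mathcal N(0,1/p)$ entries. With probability $1-\beta$, it preserves all inner products among these vectors to within $\zeta$.*

**Fact A.5 ([Sek60]).** *The vertices of a connected graph can be ordered, in polynomial time, so that consecutive vertices are at graph distance at most $3$.*

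## B Missing Proofs from Section 2

*Proof of Lemma 2.1.* Let $q_i$ be the fraction of inputs within $3\rho$ of $F_i$. Put $\omega_i=\max\{q_i-0.6,0\}$ and $\Omega=\sum_i\omega_i$. If $\Omega=0$ or $\Omega+\mathrm{Lap}(2/\varepsilon)<0.3t$, return a fixed component. Otherwise, let $\bar F=\sum_i\omega_iF_i/\Omega$ and release
$$\phi_{\bar F}^{-1}(\sigma Z),\qquad\sigma=\frac{c\eta\rho}{d+\sqrt{\log(2/\beta)}},$$
where $Z$ is standard Gaussian in all three parts. If the resulting covariance is not positive definite, return the fixed component.

**Privacy.** Between neighbouring datasets, $\sum_i|\omega_i-\omega_i'|\le2$, so the test is private. If $\min\{\Omega,\Omega'\}<0.2t$, each run passes the test with probability at most $\delta$, and we are done.

Suppose otherwise. Any two components of positive weight, from either dataset, each have more than $0.6t$ neighbours. They therefore have an unchanged input as a common neighbour. In the chart of one such component, all of them have norm at most $12\rho$. Charts are affine, so the two weighted averages differ there by $O(\rho/t)$. Hence $\mathrm{dist}(\bar F,\bar F')=O(\rho/t)$.

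In the coordinates $\phi_{\bar F}/\sigma$, the first release is standard Gaussian. The second is Gaussian with a mean of norm $O(\rho/(t\sigma))=\widetilde O(d/(\eta t))$. Its covariance acts on the three parts as $1$, $W$ and $B\mapsto WBW$, where $W=\bar\Sigma^{-1/2}\bar\Sigma'\bar\Sigma^{-1/2}$. This operator differs from the identity by $O(\sqrt d\,|W-I|)=O(\sqrt d\,\rho/t)$ in Frobenius norm. Fact A.3(2) now applies for the stated $t$. Composing with the test and rescaling $\varepsilon$ proves privacy.

**Utility.** Under the hypothesis, every $q_i$ equals $1$. So the test passes with probability $1-\beta/2$, and $\bar F$ is the plain average. It has norm at most $\rho$ in the chart at $F^*$. With probability $1-\beta/2$ we have $\|\sigma Z\|\le\eta\rho/8$. Both conclusions follow from Fact 1.3. □

## C Missing Proofs from Section 3

### C.1 Proof of Lemma 3.1

**A private net.** Give each point of the space a score equal to the number of inputs having an entry within distance $1$ of it. For at most $k$ rounds, run the exponential mechanism over the points farther than $4$ from all earlier choices, together with a "stop" option of score $3t/4$. By Fact A.1, we may assume that each choice loses less than $t/4$.

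Every chosen point then has score above $t/2$, so it is within $2$ of an entry of $Y^*$. Distinct chosen points correspond to distinct entries. The entries of $Y^*$ have score $t$, so the procedure does not stop while one of them is eligible. Whether it stops or completes $k$ rounds, every entry of $Y^*$ ends up within $4$ of a chosen point.

Move each input entry to its nearest net point and give it mass $1/t$. It is now within $6$ of its matched entry of $Y^*$. Every net point receives mass at least $1/2$. Join two net points if their distance is at most $12$. The mass matched with a given entry of $Y^*$ lies in a single connected component, so each connected component has integer mass.

**Rounding.** List the connected components one after another, ordering each by Fact A.5. Consecutive points of a connected component are within distance $36$.

Let $s_v$ be the total mass of the first $v$ net points. Given the net, the mass vector has $\ell_1$ sensitivity at most $2k/t$. We can therefore privately release values $\tilde s_v$ with $|\tilde s_v-s_v|<1/2$. For $j\in[k]$, output as $z_j$ the first net point $v$ with $\tilde s_v\ge j-1/2$.

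Lay the mass of each net point $v$ along the interval $(s_{v-1},s_v)$. The interval of $z_j$ meets $(j-1,j)$. At most three net points have intervals meeting $(j-1,j)$. They are consecutive, and by integrality they lie in one connected component. All of them are therefore within $72$ of $z_j$.

Assign the mass in $(j-1,j)$ to $z_j$. This gives a fractional perfect matching between the output and $Y^*$ that uses only distances at most $72+6$. Birkhoff's theorem gives an integral one. □

### C.2 Proof of Theorem 3.2

To a component with weight $w$ and Gaussian density $f$, associate the disjoint union of $[0,w]$ and $\{(x,s):0\le s\le f(x)/2\}$. The symmetric difference of two such sets has Lebesgue measure $d_1$.

Draw a Poisson process of intensity $\nu=1/(10^4\gamma)$, and record the parity of the number of its points in each set. The bits of two components differ with probability $(1-e^{-2\nu d_1})/2$. Repeat this independently $O(\log(kt/\beta))$ times. Give the resulting bit strings the normalized Hamming metric multiplied by $1000$.

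By Hoeffding's inequality and Fact A.3(1), the following hold with probability $1-\beta$ for all input components and true components.

- A pair with $\mathrm{dist}\le\gamma$ has sketch distance at most $1$.
- A pair with sketch distance at most $400$ has $d_1\le10^4\gamma$, and hence $\mathrm{dist}=O(\gamma)$.

Apply Lemma 3.1 to the sketches, obtaining a tuple $z$. Order $Y^*$ and each input by an optimal matching of its sketch with $z$. The $j$th component of every input is then within sketch distance $79+78$ of $F_j^*$. So the ordered inputs form a labeled instance at scale $O(\gamma)$, and Corollary 2.2 applies.

For every fixed realization of the Poisson processes, each input is sketched separately and, given $z$, ordered separately. Privacy follows by composition.

The cube has $\mathrm{poly}(kt/\beta)$ points. Each Poisson process is needed only on the union of the $kt$ input sets. It can be sampled exactly by sampling within each set in turn and discarding points that lie in an earlier set. This gives the time bound. □

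## D Missing Proofs from Section 4

*Proof of Lemma 4.1.* There is a constant $C_1$ such that every input component matched with $F_l^*$ is within $C_1\gamma$ of anchor $l$. Join two anchors if their distance is at most $8C_1\gamma$.

In round $a$, pick a remaining anchor and take the chart at it. Let $B_s$ be its ball of radius $s$ in the graph on the remaining anchors. The least $s$ with $|B_{s+1}|\le2|B_s|$ is at most $\log_2k$. Put $K_a=B_s$ and $N_a=B_{s+1}$, and remove $K_a$. The sets $K_a$ partition $[k]$, so $\sum_a|N_a|\le2k$.

Assign a component to the first $a$ such that it is within $C_1\gamma$ of an anchor in $K_a$. If it is matched with $F_l^*$, then such an $a$ exists, and anchor $l$ was not removed before round $a$. Moreover, anchor $l$ belongs to $K_a$ or is adjacent to an anchor in $K_a$. Hence $l\in N_a$, which proves part 1.

If $l\in N_a$, then $F_l^*$ and the input components matched with it are joined to the center of chart $a$ by chains of total length $O(\gamma\log2k)$. Part 2 follows from Fact 1.3. □

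## E Missing Proofs from Section 5

### E.1 Proof of Lemma 5.1

The Gaussian vector $W=\sum_i\xi_i-\sigma v$ is uncorrelated with every $v+\sigma\xi_i$, so it is independent of $z$. Hence $-\langle z,W\rangle\le\theta\sqrt{b+1}$ except with probability $e^{-\theta^2/2}$.

Replacing $\xi_i$ by a fresh copy changes one input and makes the output independent of $\xi_i$. Privacy therefore gives $\mathbb P[\langle z,\xi_i\rangle>\theta]\le e\cdot e^{-\theta^2/2}+\delta$. Now take a union bound in the identity
$$\sigma\langle z,v\rangle=\sum_i\langle z,\xi_i\rangle-\langle z,W\rangle.\qquad\square$$

### E.2 The Two Reductions

Repeat each input $\lfloor1/\varepsilon\rfloor$ times. By group privacy, an aggregator on $t$ inputs becomes a $(1,3\delta/\varepsilon)$-DP aggregator on $\lceil t/\lfloor1/\varepsilon\rfloor\rceil$ inputs with the same loss. It thus suffices to treat $\varepsilon=1$.

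Next, let $K$ be a constant and put $\gamma'=\gamma/(1+K\gamma)$. Represent a pair $(x,v)$ with $|v|\le K$ by the component $(1/k,\gamma'x,I+\gamma'v)$. Convert outputs back to pairs by ignoring the weight and inverting this map. If an input has $|v|>K$, clip $v$ first; this preserves privacy.

By Fact 1.3, loss $\lambda$ at scale $\gamma$ becomes loss $\lambda(1+2K\gamma)$ at scale $1$, for inputs and truths with $|v|\le K$. For small $\gamma$, this is below any prescribed constant larger than $\lambda$. We rename that constant $\lambda$, keeping it below $\sqrt2$ in part 2. Part 2 uses $K=2$, and part 1 uses $K=4\lambda+1$.

### E.3 Proof of Theorem 5.2(1)

Fix $k$ first coordinates that are far apart, so that they identify the components. With $H$ and $D$ as in Section 5, draw $v_j\sim\mathcal N(0,9\lambda^2I/D)$ and $\xi_{ij}\sim\mathcal N(0,I/D)$ in $H$. The truth has second coordinates $v_j$, and input $i$ has second coordinates $v_j+\xi_{ij}/2$.

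Suppose the bound fails. With probability at least $0.99$, all $|\xi_{ij}|\le2$ and all $|v_j|\in[2\lambda,4\lambda]$. So with probability above $0.6$, the concatenated second coordinates $z$ of the output satisfy $|z-v|\le|v|/2$, where $v=(v_j)_j$ has norm at least $2\lambda\sqrt k$. For the standard Gaussian vector $v^\circ=\sqrt D\,v/(3\lambda)$, this implies
$$\langle z/|z|,v^\circ\rangle\ge\tfrac12\sqrt{kD}.$$
Lemma 5.1 with $\sigma=1/(6\lambda)$ and $\theta=C\sqrt{\log d}$ bounds the left side by $18\lambda t\theta$ with probability at least $0.9$. For small enough $c_\lambda$, this is a contradiction. □
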